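# Extrapolating with Excess Rank: Anchors as an Error-Correcting Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear transduction predicts at an out-of-support query by pairing an in-support anchor with an in-support difference. Its original guarantee requires the embedding dimension to equal the rank of the target, which is rarely known. We determine what happens when there are $k$ dimensions too many. For a convex training region in any dimension, a model with zero training risk can then be wrong at a randomly drawn anchor, but there is an exact limit on how many anchors it can corrupt. A median over suitably spaced anchors extrapolates to distance $1/(2k+1)$, measured in widths of the training region, and no way of combining the anchors' predictions reaches further. We find the exact minimax error exponent at every distance. We then remove this barrier with a label-free loss on triples of training inputs. With it, training error $\epsilon$ gives test error $\epsilon^{1-s}$, up to logarithms, at every distance $s<1$. This holds for every embedding dimension, needs no singular value condition, and has the optimal exponent.

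## 1 Introduction

Netanyahu et al. (2023) proposed to extrapolate by writing a query $x$ as an *anchor* $a$ plus a *difference* $x-a$, and predicting $\langle f(x-a),g(a)\rangle$. Both arguments can lie in the training support even when $x$ does not. They bound the test risk by a multiple of the training risk, assuming that the target has the same form and is non-degenerate in every embedding direction. They also observe accurate predictions up to one width of the training region beyond the data, and ask whether anchors can be chosen more effectively.

The non-degeneracy assumption says that the model has no dimension to spare. In practice the embedding dimension is a hyperparameter, and their larger experiments set it to 32 across tasks. We ask: *how much extrapolation does each spare dimension cost?*

In the $2\times2$ block model behind their theorem, one spare dimension destroys the guarantee, since it can add a constant to the whole unseen block. Transduction, however, predicts the same value once for every admissible anchor. Our main observation is that these predictions behave like a repetition code. For well-spaced anchors, their errors form the diagonal of a nearly triangular matrix of low rank, so each spare dimension can fully corrupt only one of them.

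We (i) turn this observation into a guarantee with no singular value condition, (ii) find the exact price of $k$ spare dimensions together with a minimax-optimal anchor scheme, and (iii) show that a consistency loss restores the full width. The table gives the worst-case error at distance $s\in(0,1)$ when the root mean square training error is $\epsilon$. Here $k\ge1$ and $m=\lceil 1/s\rceil-1$.

| Prediction | Error | Tends to zero with $\epsilon$ |
|---|---|---|
| One random anchor, or a fixed average | constant | never |
| Best rule for combining anchors | $\epsilon^{(1-k/\lceil m/2\rceil)_+}$ | iff $s<1/(2k+1)$ |
| Best anchor in hindsight | $\epsilon^{(1-k/m)_+}$ | iff $s<1/(k+1)$ |
| An average, after training with the swap loss | $\epsilon^{1-s}$, up to logarithms | for all $s<1$ |

## 2 Setup

**Notation.** For measures, $\mu\ll_\kappa\nu$ means $\mu\le\kappa\nu$. The training inputs have law $\mathcal D$ on a compact convex set $K\subset\mathbb R^d$ with nonempty interior, and $\mathrm{Unif}(K)\ll_{\kappa_0}\mathcal D$. The set of differences is $\Delta=K-K$. A function on $\Delta\times K$ has *rank at most $r$* if it equals $\langle f(u),g(a)\rangle$ for measurable maps $f,g$ into $\mathbb R^r$. Outputs are scalar; vector outputs can be treated coordinatewise.

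**Models and risk.** Given a target $h:K+\Delta\to\mathbb R$ and a model $\hat h:\Delta\times K\to\mathbb R$, put
$$\mathrm{err}(x,a)=\hat h(x-a,a)-h(x),\qquad \mathcal R=\mathbb E_{x,a\sim\mathcal D}\,\mathrm{err}(x,a)^2 .$$
Here $x$ and $a$ are independent, and $\bar{\mathcal D}$ denotes the law of $(x-a,a)$.

**Assumption 2.1 (Bounded and low rank).** The function $(u,a)\mapsto h(u+a)$ has rank at most $p$, the model has rank at most $q\ge 1$, and $|h|,|\hat h|\le M$. We write $r=p+q$.

The bound on the model is not needed in the theorem of Netanyahu et al. It can be enforced by bounding the norms of the embeddings.

**Distance.** The *admissible anchors* of a query are $\mathcal A(x)=\{a\in\operatorname{int}K:x-a\in\Delta\}$. Its *distance* from the data is
$$s(x)=\min\{t\ge0:x\in K+t\Delta\}.$$
For an interval $K$, this is the usual distance divided by the length of $K$. By convexity $K+s\Delta=(1+s)K-sK$. So whenever $s(x)\le s$, the query lies on the extension of a chord:
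$$x=y+s(y-z),\qquad y,z\in K. \tag{2.1}$$

## 3 Guarantees and Algorithms under Excess Rank

All results of this section are proved in Appendix A.

### 3.1 Chains of anchors

We look for anchors such that the difference used with each one forms a training pair with every later anchor.

**Definition 3.1 (Chain).** Random anchors $a_1,\dots,a_m\in\mathcal A(x)$ form a *$\kappa$-chain* if
$$\sum_{i<j}\mathrm{Law}(x-a_i,a_j)\ll_\kappa\bar{\mathcal D}.$$

**Proposition 3.2.** Suppose (2.1) holds with $0<ms<1$. Let $\tau=(1-ms)/(m+2)$, and let $w_1,\dots,w_m$ be independent and uniform on $K$. Then
$$a_i=y+(i-1)s(z-y)+\tau\sum_{l\le i}(w_l-y) \tag{3.1}$$
defines a $\kappa$-chain with $\kappa=\binom m2\kappa_0^2\tau^{-2d}$.

These anchors need not be sample points, because the model never uses an anchor's label. Let $e_{(n)}$ be the $n$-th largest of the numbers $|\mathrm{err}(x,a_i)|$. The median of the $m$ predictions has error at most $e_{(\lceil m/2\rceil)}$.

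**Theorem 1.** Under Assumption 2.1, every $\kappa$-chain satisfies
$$\mathbb E\,e_{(n)}^2\le 2\,(\kappa\mathcal R)^{1-r/n}\,(8nM^2)^{r/n}\qquad\text{for } r<n\le m .$$
In particular, if $m>2r$, the mean squared error of the median obeys this bound with $n=\lceil m/2\rceil$.

The target may be arbitrarily ill-conditioned, and $q$ need not equal $p$.

### 3.2 The exact price of excess rank

For a fixed target, the excess rank $q-p$ takes the place of $p+q$, and the exponent is then exact. An *exponential polynomial of rank $p$* is a function
$$h_\star(\xi)=\mathbf b^\top T(\xi)\mathbf c,\qquad T(\xi)=\exp\Big(\sum_l\xi_l\Lambda_l\Big),$$
where the $\Lambda_l$ are commuting real $p\times p$ matrices and each of the families $\{T(\xi)^\top\mathbf b\}$ and $\{T(\xi)\mathbf c\}$ spans $\mathbb R^p$. Examples are polynomials, sinusoids and exponentials, with their sums and products. These are all the continuous functions on $\mathbb R^d$ whose translates span a finite-dimensional space (Anselone & Korevaar, 1964).

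Fix a query with $s=s(x)\in(0,1)$, and put $m=\lceil1/s\rceil-1$. Fix such an $h_\star$, with $|h_\star|\le M/2$ on $K+\Delta$ and $h_\star(x)\ne0$. Let $\mathcal P(\epsilon)$ be the set of pairs $(h,\hat h)$ such that
$$h\in\{\lambda h_\star:\tfrac12\le\lambda\le1\},\qquad \operatorname{rank}\hat h\le p+k,\qquad|\hat h|\le M,\qquad\mathcal R\le\epsilon^2 .$$
An *anchor rule* is any possibly randomized estimate of $h(x)$ computed from the predictions $(\hat h(x-a,a))_{a\in\mathcal A(x)}$. It may depend on all the data defining $\mathcal P(\epsilon)$. The unknown scale $\lambda$ only keeps it from knowing the answer in advance.

**Theorem 2.** Let $k\ge1$.

**(a)** For every probability measure $\nu$ on $\mathcal A(x)$, some pair in $\mathcal P(0)$ has $\mathrm{err}(x,a)=M/2$ on a set of $\nu$-measure at least $\min(1,k/m)$, and $\mathrm{err}(x,a)=0$ elsewhere.

**(b)** As $\epsilon\to0$,
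$$\inf_{\text{anchor rules}}\ \sup_{\mathcal P(\epsilon)}\ \mathbb E\,(\text{estimate}-h(x))^2\ \asymp\ \epsilon^{2(1-k/\lceil m/2\rceil)_+}.$$
The median over the chain (3.1) attains this rate.

**(c)** As $\epsilon\to0$,
$$\sup_{\mathcal P(\epsilon)}\ \inf_{a\in\mathcal A(x)}\mathrm{err}(x,a)^2\ \asymp\ \epsilon^{2(1-k/m)_+}.$$
The lower bound is attained by a model whose admissible anchors all give the same prediction.

The constants in $\asymp$ do not depend on $\epsilon$. The exponents depend only on $k$ and $s$, and not on the target, the dimension or the shape of $K$. The optimal rule needs no knowledge of $p$, $k$ or $\epsilon$. Part (c) also limits learned anchor weights, such as those of the weighted transduction of Netanyahu et al.

### 3.3 The swap loss

Three training inputs $a,a',b$ determine a point $a+a'-b$, which may lie outside $K$. The model can predict there from either of the anchors $a$ and $a'$. Define
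$$D(a,a',b)=\hat h(a'-b,a)-\hat h(a-b,a'),\qquad \mathcal S=\mathbb E_{a,a',b\sim\mathcal D}\,D(a,a',b)^2 .$$
This *swap loss* uses no labels and no test inputs, and it vanishes at the true model.

**Theorem 3.** Let $0<s<1$.

**(a)** Suppose Assumption 2.1 and (2.1) hold, and $\mathcal R+\mathcal S\le\epsilon^2$ with $0<\epsilon\le M$. If $a$ is uniform on $y+\frac{1-s}2(K-y)$, then
$$\mathbb E_a|\mathrm{err}(x,a)|\le C\,\epsilon^{1-s}M^s\,\big(1+\log(M/\epsilon)\big)^{r+3(d+1)/2},$$
where $C$ depends only on $r,d,s,\kappa_0$.

**(b)** Let $s=s(x)$ and $k\ge1$, and let $h$ have rank at most $p$ with $|h|\le M/2$. For all small $\epsilon$ there is a model of rank at most $p+k$, bounded by $M$, with $\mathcal R\le\epsilon^2$ and $\mathcal S=0$, such that every admissible anchor has
$$\mathrm{err}(x,a)\ge c\,\epsilon^{1-s}M^s\,\big(\log(M/\epsilon)\big)^{(k-1)(1-s)},\qquad c=c(k,s)>0 .$$

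The swap loss thus moves the excess rank out of the exponent of $\epsilon$ and into a power of the logarithm, where it is unavoidable. The resulting statistical exponent is optimal among all learning methods.

**Corollary 3.3.** Let $\mathcal F$ be a finite class of models of rank at most $q$, bounded by $M$, that contains $(u,a)\mapsto h(u+a)$. Observe $n$ independent triples $(a,a',b)\sim\mathcal D^{\otimes3}$, each with a label $Y\in[-M,M]$ of conditional mean $h(a')$. Let $\hat h\in\mathcal F$ minimize the empirical mean of
$$(\hat h(a'-a,a)-Y)^2+D(a,a',b)^2. \tag{3.2}$$
With probability at least $1-\delta$, we have $\mathcal R+\mathcal S\le CM^2\log(|\mathcal F|/\delta)/n$ for an absolute constant $C$. For fixed $\mathcal F$ and $\delta$, the averaged prediction at distance $s=s(x)\in(0,1)$ therefore has error $\tilde O(n^{-(1-s)/2})$.

Conversely, for each $n$ there are two targets of rank at most one such that every estimator, on one of them, has error at least $\frac M4n^{-(1-s)/2}$ with probability at least $1/4$.

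### 3.4 The two algorithms

> **Algorithm 1: Chain median**
> 1. **Train:** minimize the usual pairwise loss.
> 2. **Test:** given $x$, find $s=s(x)$ and $y,z$ as in (2.1). Draw $m=\lceil1/s\rceil-1$ anchors by (3.1). Return the median of the predictions $\hat h(x-a_i,a_i)$.

> **Algorithm 2: Swap-consistent transduction**
> 1. **Train:** minimize (3.2) over triples of training points.
> 2. **Test:** find $s,y$ as above. Return the mean of $\hat h(x-a,a)$ over $a\in y+\frac{1-s}2(K-y)$.

## 4 Analytical Examples

**What does a bad minimizer look like?** Take $K=[0,1]$ and $J(t)=\min(\lfloor(k+1)t\rfloor,k)$. Add to the true model the staircase
$$\tfrac M2\sum_{j=1}^k\mathbf 1\{J(-u)=j\}\,\mathbf 1\{J(a)<j\}.$$
Training pairs have $a\ge-u$, so the staircase vanishes on them. At a query $-s$ with $s>1/(k+1)$, every admissible anchor has $J(a)<J(a+s)$. A single global minimizer is therefore wrong by $M/2$ at all these queries, from all their anchors.

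**Why not take the median over all admissible anchors?** Let $K$ be the unit ball, $d\ge2$, and let $x=(-1-2s,0,\dots,0)$. The first coordinate of a uniform admissible anchor has density proportional to
$$\min\{1-t^2,\ 4-(t+1+2s)^2\}_+^{(d-1)/2}.$$
Its logarithm is $(d-1)/4$-strongly concave, so the variance is at most $4/(d-1)$. Some open interval $I$ of length $2s$ thus has mass at least $1-4/((d-1)s^2)$.

The rank-one function $\mathbf 1\{(x-u)_1\in I\}\mathbf 1\{a_1\in I\}$ vanishes on training pairs, where $a_1-(x-u)_1\ge2s$. It corrupts every anchor with first coordinate in $I$. With $k=1$, the uniform median can therefore fail once $s^2>8/(d-1)$, whereas the chain median converges for all $s<1/3$.

**Does agreement between anchors indicate accuracy?** Every error along a chain is at most the range of the $m$ predictions plus $e_{(m)}$. By (A.4) below, $e_{(m)}$ tends to zero with the training risk when $s<1/(k+1)$, so agreement is then evidence of accuracy. By Theorem 2(c), this fails for every $s\ge1/(k+1)$.

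## 5 Related Work

**Bilinear extrapolation.** The theorem of Netanyahu et al. (2023) concerns $k=0$. It rests on a block-completion identity from Shah et al. (2020), which we also use in Appendix A.3. Simchowitz et al. (2023) allow targets with gradually decaying spectrum, under a change-of-covariance condition. They require the learned embeddings to be well-conditioned, or make them so with a second training stage. Our bounds apply to every bounded model of the given rank. Later analyses by Jung et al. (2026) and Ousherovitch & Wang (2026) build on these block-completion bounds.

**Anchors and consistency.** Averaging over anchors and reading their spread as uncertainty appears in Anirudh & Thiagarajan (2021). Twinned regression trains with a loop-consistency loss on triples (Wetzel, 2023), and the swap loss is an analogue of that loss for transduction. Our contribution is the sharp out-of-support analysis.

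**Tools.** Lemma A.1 is a form of the elliptical potential argument (Abbasi-Yadkori et al., 2011; Russo & Van Roy, 2013), and we claim no novelty for it. Rank bounds for nearly triangular matrices are given by Indyk et al. (2020) and, with the same determinant argument, by Milo (2026). Our converse, Lemma A.2, prescribes interlacing spectra as in the frame constructions of Cahill et al. (2013). The choice of a circle avoiding the roots in Lemma A.4 comes from the power-sum method of Turán (1984). Fractional powers of the noise are familiar from analytic continuation (Demanet & Townsend, 2019), but our models are only assumed measurable.

## 6 Discussion

Under the usual loss, spare dimensions shorten the range over which bilinear transduction can be guaranteed to work. With the swap loss they cost only constants and logarithms.

The results have limits. They assume a convex training region, and the constants are exponential in $d$. The lower bounds concern worst-case near-minimizers, which gradient descent may avoid. We have not tested the algorithms experimentally. It would be useful to know whether ordinary training already keeps the swap loss small, since Theorem 3 would then help explain the one-width range observed by Netanyahu et al.

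## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- R. Anirudh, J. J. Thiagarajan. Δ-UQ: Accurate uncertainty quantification via anchor marginalization. arXiv:2110.02197, 2021.
- P. M. Anselone, J. Korevaar. Translation invariant subspaces of finite dimension. Proc. AMS, 1964.
- J. Cahill, M. Fickus, D. Mixon, M. Poteet, N. Strawn. Constructing finite frames of a given spectrum and set of lengths. Appl. Comput. Harmon. Anal., 2013.
- L. Demanet, A. Townsend. Stable extrapolation of analytic functions. Found. Comput. Math., 2019.
- R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge, 2013.
- P. Indyk, S. Mahabadi, S. Oveis Gharan, A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA, 2020.
- W. Jung et al. Bilinear flow policy: Distributional extrapolation for goal-conditioned visuomotor imitation. arXiv:2610.05765, 2026.
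- T. Milo. Perturbed triangular matrices have high rank: proof and applications. arXiv:2612.14876, 2026.
- A. Netanyahu, A. Gupta, M. Simchowitz, K. Zhang, P. Agrawal. Learning to extrapolate: A transductive approach. ICLR, 2023.
- A. Ousherovitch, Y. Wang. Learning to extrapolate to new tasks: A relational approach to task extrapolation. arXiv:2605.30132, 2026.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- D. Shah, D. Song, Z. Xu, Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. NeurIPS, 2020.
- M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: A matrix completion perspective. COLT, 2023.
- P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
- S. J. Wetzel. How to get the most out of twinned regression methods. arXiv:2301.01383, 2023.

## Appendix A: Theoretical Results

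The proofs proceed from matrices to transduction.

- A.1 bounds the diagonal of a nearly triangular matrix of low rank, and proves a converse.
- A.2 constructs chains and proves Theorem 1.
- A.3 proves Theorem 2.
- A.4 proves Theorem 3 and Corollary 3.3.
- A.5 collects further remarks.

**Conventions.** Normalize Lebesgue measure so that $\operatorname{vol}K=1$. Translate so that $y=0$ in (2.1). Then $0\in K$, $x=-sz$ and $\pm K\subset\Delta$. We use repeatedly that
$$\alpha K+\beta K=(\alpha+\beta)K\subset K\qquad(\alpha,\beta\ge0,\ \alpha+\beta\le1).$$
Under Assumption 2.1, the error kernel $E(u,a)=\hat h(u,a)-h(u+a)$ is bounded by $2M$ and factors as $\langle F(u),G(a)\rangle$ in $\mathbb R^r$.

When $s=s(x)>0$, there is a linear functional $\ell$ with
$$\ell(K)=[0,1],\qquad\ell(x)=-s. \tag{A.1}$$
Indeed, by separation, $s(x)$ is the maximum of $\min_K\ell-\ell(x)$ over the compact set of functionals of width one on $K$. A maximizer satisfies $\min_K\ell=s(1-\ell(z))\ge0$, and $\min_K\ell\le \ell(0)=0$.

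### A.1 Nearly triangular matrices

**Lemma A.1.** Let $A\in\mathbb R^{n\times n}$ have rank at most $r<n$. Suppose $|A_{ij}|\le B$ for all $i,j$, and $\sum_{j>i}A_{ij}^2\le\delta^2$ for all $i$. Then
$$\min_iA_{ii}^2\le2\,\delta^{2(1-r/n)}(2nB^2)^{r/n}.$$

*Proof.* By monotonicity and a limit we may assume $0<\delta^2\le nB^2$. An orthonormal basis of an $r$-dimensional space containing the rows gives $A_{ij}=\langle\phi_i,\psi_j\rangle$, with $\sum_j\psi_j\psi_j^\top=I_r$ and $\|\phi_i\|^2\le nB^2$. Set
$$\lambda=\frac{\delta^2}{nB^2},\qquad V_i=\lambda I+\sum_{j>i}\psi_j\psi_j^\top .$$
Then $\phi_i^\top V_i\phi_i\le2\delta^2$. By Cauchy–Schwarz and the matrix determinant lemma,
$$\frac{A_{ii}^2}{2\delta^2}\le\psi_i^\top V_i^{-1}\psi_i\le\frac{\det V_{i-1}}{\det V_i}.$$
The product of the right sides over $i$ is $(1+1/\lambda)^r\le(2/\lambda)^r$. Take $n$-th roots. ∎

The converse shows that the rank can be divided among the diagonal entries in any proportions.

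**Lemma A.2.** Let $N\ge1$, and let $t_1,\dots,t_m\in[0,1]$ satisfy $\sum_it_i\le k$. There is an $m\times m$ matrix $A$ of rank at most $k$ with
$$A_{ii}=\sqrt{N^{2t_i}-1},\qquad|A_{ij}|\le1\ \ (i<j),\qquad|A_{ij}|\le N\ \ (\text{all }i,j).$$

*Proof.* We use the inverse interlacing theorem (Horn & Johnson, 2013, §4.3). If a real symmetric $V$ has eigenvalues $\lambda_l$, and $\mu_1\ge\lambda_1\ge\mu_2\ge\dots\ge\mu_k\ge\lambda_k$, then $V+\psi\psi^\top$ has eigenvalues $\mu_l$ for some real vector $\psi$.

For $\theta\in[0,k]$ and $1\le l\le k$, let
$$\lambda_l(\theta)=N^{2\min\{1,(\theta-l+1)_+\}}.$$
The product of these numbers is $N^{2\theta}$. The lists for $\theta'$ and $\theta$ interlace as above whenever $\theta\le\theta'\le\theta+1$. Put $\theta_i=\sum_{j>i}t_j$. Starting from $V_m=I_k$, we can therefore choose $V_{i-1}=V_i+\psi_i\psi_i^\top$ with eigenvalues $\lambda_l(\theta_{i-1})$. Comparing determinants gives $\psi_i^\top V_i^{-1}\psi_i=N^{2t_i}-1$.

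Let $\phi_i=V_i^{-1}\psi_i/(\psi_i^\top V_i^{-1}\psi_i)^{1/2}$, with $\phi_i=0$ if $\psi_i=0$, and set $A_{ij}=\langle\phi_i,\psi_j\rangle$. The diagonal is as claimed, and
$$\|\phi_i\|^2+\sum_{j>i}A_{ij}^2=\phi_i^\top V_i\phi_i\le1 .$$
Finally $\psi_j\psi_j^\top\preceq V_0\preceq N^2I$, so $|A_{ij}|\le\|\psi_j\|\le N$. ∎

### A.2 Chains

*Proof of Proposition 3.2.* We have $a_i=(i-1)sz+\tau\sum_{l\le i}w_l\in K$. This point has a density, so it is almost surely interior. Also
$$u_i:=x-a_i=-\Big(isz+\tau\sum_{l\le i}w_l\Big)\in-K,$$
so $a_i$ is admissible. For $i<j$,
$$u_i+a_j=(j-i-1)sz+\tau(w_{i+1}+\dots+w_j)\in K .$$
Condition on all the $w_l$ except $w_1$ and $w_j$. The pair $(u_i+a_j,a_j)$ is then a translate of $(\tau w_j,\tau w_1+\tau w_j)$, so its density is at most $\tau^{-2d}$. Hence $\mathrm{Law}(u_i,a_j)\le\kappa_0^2\tau^{-2d}\bar{\mathcal D}$. Sum over $i<j$. ∎

*Proof of Theorem 1.* The matrix $A_{ij}=E(x-a_i,a_j)$ has rank at most $r$, entries bounded by $2M$, and diagonal entries $\mathrm{err}(x,a_i)$. Put $\delta^2=\sum_{i<j}A_{ij}^2$. The chain condition gives $\mathbb E\delta^2\le\kappa\mathcal R$.

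Apply Lemma A.1 to the principal submatrix on the $n$ indices with the largest $|A_{ii}|$, kept in their original order. This gives $e_{(n)}^2\le2\delta^{2(1-r/n)}(8nM^2)^{r/n}$. Jensen's inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

**Upper bounds.** We remove the target's $p$ dimensions by a Schur complement. Here $C$ denotes constants independent of $\epsilon$ and of the pair in $\mathcal P(\epsilon)$.

Put $f_\star(u)=T(u)^\top\mathbf b$ and $g_\star(a)=T(a)\mathbf c$. By analyticity, the values of each on any open set span $\mathbb R^p$. So there are closed balls $B_1,\dots,B_p,B_1',\dots,B_p'\subset K$ of positive radius such that $(f_\star(\tau v_\alpha))_\alpha$ and $(g_\star(\tau v'_\beta))_\beta$ are bases for all choices of $v_\alpha\in B_\alpha$ and $v'_\beta\in B'_\beta$. Draw these points uniformly and independently. Extend the chain by $p$ differences and $p$ anchors:
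$$u'_\alpha=\tau v_\alpha,\qquad a'_\beta=a_m+sz+\tau v'_\beta .$$

Since $ms+(m+2)\tau=1$, the points $a'_\beta$, $u'_\alpha+a_j$ and $u'_\alpha+a'_\beta$ lie in $K$. So does $u_i+a'_\beta=a_m-a_i+\tau v'_\beta$. Each of the pairs
$$(u'_\alpha,a'_\beta),\qquad(u'_\alpha,a_j),\qquad(u_i,a'_\beta) \tag{A.2}$$
has bounded density. To see this, condition on everything except $(w_1,v_\alpha)$ in the first two cases, and except $(w_1,v'_\beta)$ in the third. The pair is then an invertible affine image of the two remaining variables, with a fixed linear part.

Let $\delta^2$ be the sum of $E^2$ over the pairs (A.2) and the pairs $(u_i,a_j)$ with $i<j$. It follows that $\mathbb E\delta^2\le C\epsilon^2$.

Evaluate the target and the model on the rows $(u',u)$ and the columns $(a',a)$, obtaining
$$\begin{pmatrix}P&Q\\U&W\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\hat P&\hat Q\\\hat U&\hat W\end{pmatrix}.$$
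We have $P_{\alpha\beta}=\lambda f_\star(\tau v_\alpha)^\top T(a_m+sz)\,g_\star(\tau v'_\beta)$. Thus $P$ is invertible, and $\|P^{-1}\|\le C$ by compactness. The first matrix has rank $p$, so $W=UP^{-1}Q$.

The blocks $\hat P,\hat Q,\hat U$ are within $\delta$ of $P,Q,U$. If $\delta$ is at most a small constant $\delta_0$, then $\hat P$ is invertible and $\|\hat P^{-1}\|\le C$. The Schur complement $\Gamma=\hat W-\hat U\hat P^{-1}\hat Q$ then satisfies
$$\operatorname{rank}\Gamma\le k,\qquad\|\Gamma-(\hat W-W)\|=\|UP^{-1}Q-\hat U\hat P^{-1}\hat Q\|\le C\delta. \tag{A.3}$$
So the entries of $\Gamma$ are bounded by $C$, those above the diagonal are bounded by $C\delta$, and $|\Gamma_{ii}-\mathrm{err}(x,a_i)|\le C\delta$.

For $k<n\le m$, apply Lemma A.1 to $\Gamma$ on the indices of the $n$ largest errors. This gives $e_{(n)}\le C\delta^{1-k/n}$. The same bound holds when $\delta>\delta_0$, since $e_{(n)}\le2M$. By Jensen's inequality,
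$$\mathbb E\,e_{(n)}^2\le C\epsilon^{2(1-k/n)_+}\qquad(1\le n\le m), \tag{A.4}$$
the case $n\le k$ being trivial. Taking $n=\lceil m/2\rceil$ and $n=m$ proves the upper bounds in (b) and (c).

**Lower bounds.** Cutting $K$ into slabs turns any $m\times m$ matrix into an error kernel. With $\ell$ from (A.1), let $i(\xi)=\lceil\ell(\xi)/s\rceil$. An admissible anchor has $0<\ell(a)\le1-s$, so $i(a)\in\{1,\dots,m\}$.

**Lemma A.3.** For $A\in\mathbb R^{m\times m}$, define $E_A(u,a)=A_{i(x-u),\,i(a)}$, with value zero if either index is outside $\{1,\dots,m\}$. Then:

1. $E_A$ has rank at most $\operatorname{rank}A$.
2. $E_A(x-a,a)=A_{i(a),i(a)}$ for $a\in\mathcal A(x)$.
3. If $u+a\in K$, then $E_A(u,a)$ is zero or an entry above the diagonal of $A$.

*Proof.* The first two claims are immediate. If $u+a\in K$, then $\ell(a)\ge-\ell(u)=\ell(x-u)+s$. Hence $i(a)\ge i(x-u)+1$. ∎

*Part (a).* Let $A$ be diagonal, with entry $M/2$ at the $\min(k,m)$ slabs of largest $\nu$-measure and zero elsewhere. Use the target $h_\star$ and the model $h_\star(u+a)+E_A(u,a)$.

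For the other parts, let $\epsilon\le M/4$ and $N=M/(2\epsilon)$. Given $t\in(0,1]$ and $I\subset\{1,\dots,m\}$ with $t|I|\le k$, apply Lemma A.2 with $t_i=t\mathbf 1\{i\in I\}$, and set $E^I=\epsilon E_A$. This kernel has rank at most $k$. It is bounded by $M/2$ everywhere and by $\epsilon$ on training pairs, and
$$E^I(x-a,a)=\gamma\,\mathbf 1\{i(a)\in I\},\qquad\gamma=\epsilon\sqrt{N^{2t}-1}\asymp\epsilon^{1-t},\qquad\gamma\le M/2 .$$

*Part (c).* Take $I=\{1,\dots,m\}$ and $t=\min(1,k/m)$. Adding $E^I$ to the true model gives error $\gamma$ at every admissible anchor.

*Part (b).* Split $\{1,\dots,m\}$ into sets $I,I'$ of size at most $\lceil m/2\rceil$, and take $t=\min(1,k/\lceil m/2\rceil)$. Put $\beta=h_\star(x)/M$, so that $0<|\beta|\le1/2$. The two pairs
$$h_1=h_\star,\quad\hat h_1=h_1(u+a)-\beta E^I,\qquad\qquad h_2=(1-\gamma/M)h_\star,\quad\hat h_2=h_2(u+a)+\beta E^{I'}$$
both belong to $\mathcal P(\epsilon)$. From each admissible anchor, both models predict
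$$h_\star(x)-\beta\gamma\,\mathbf 1\{i(a)\in I\}.$$
An anchor rule therefore has the same output distribution in the two cases. Since $|h_1(x)-h_2(x)|=|\beta|\gamma$, its mean squared error is at least $\beta^2\gamma^2/4$ in one of them. ∎

### A.4 Extrapolation with the swap loss

Low rank and a small swap loss force the errors to satisfy an approximate linear recurrence along lines. The next lemma controls such sequences, uniformly over all recurrences.

**Lemma A.4.** Let $N\ge1$, let $L\ge\max(1,\log N)$ be an integer, and let $(c_0,\dots,c_r)$ be a unit vector, $r\ge1$. Suppose $e_{1-r},\dots,e_L$ are bounded in absolute value by $B$. Put
$$\rho_l=\sum_{j=0}^rc_je_{l-j},\qquad\delta^2=\sum_{l=1-r}^0e_l^2+\sum_{l=1}^L\rho_l^2 .$$
Then for $1\le l\le L$,
$$|e_l|\le2(36rL)^r\,N^{l/L}\,\big(2L\delta+r^2B/N\big).$$

*Proof.* Let $P(t)=\sum_jc_jt^j$ and $\Phi(t)=\sum_{l=1}^Le_lt^l$. For $1\le l\le L$, the coefficient of $t^l$ in $P\Phi$ is $\rho_l-\sum_{j\ge l}c_je_{l-j}$, which is at most $2\delta$ in absolute value. The coefficients of $t^{L+1},\dots,t^{L+r}$ are at most $rB$ in absolute value. With $R_0=N^{-1/L}\in(1/3,1]$, we get
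$$|P(t)\Phi(t)|\le2L\delta+r^2B/N\qquad(|t|\le R_0).$$

Let $g=R_0/(4rL)$. The closed interval $[(1-\frac1{2L})R_0,R_0]$ has length $2rg$, so $r$ open intervals of length $2g$ cannot cover it. It therefore contains a radius $R$ at distance at least $g$ from the modulus of every root $t_j$ of $P$. On the circle $|t|=R$,
$$\frac{|t-t_j|}{1+|t_j|}\ge\frac{\big|R-|t_j|\big|}{2+\big|R-|t_j|\big|}\ge\frac g3\ge\frac1{36rL}.$$
If $c_*$ is the leading coefficient of $P$, then $|c_*|\prod_j(1+|t_j|)\ge\sum_j|c_j|\ge1$. Hence $|P|\ge(36rL)^{-r}$ on this circle. Now apply Cauchy's estimate to $\Phi$, and use $R^{-l}\le2N^{l/L}$. ∎

The second lemma passes from an average over nearby queries to a single query.

**Lemma A.5.** If $\Psi(a,a'')=\langle F(a),G(a'')\rangle$ is a bounded kernel of rank at most $r$ on a finite measure space $Q$, then
$$\int_Q|\Psi(a,a)|\,da\le\sqrt r\,\|\Psi\|_{L^2(Q\times Q)}.$$

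*Proof.* Project $G$ onto the span of the values of $F$. This leaves $\Psi$ unchanged and makes $G$ bounded. Let $\Sigma=\int GG^\top$. Almost every $G(a)$ lies in the range of $\Sigma$, and then
$$|\Psi(a,a)|\le(F(a)^\top\Sigma F(a))^{1/2}\,(G(a)^\top\Sigma^\dagger G(a))^{1/2}.$$
The squares of the two factors integrate to $\|\Psi\|_{L^2}^2$ and $\operatorname{rank}\Sigma\le r$. Apply Cauchy–Schwarz. ∎

*Proof of Theorem 3(a).* Constants $C$ depend only on $r,d,s,\kappa_0$. Set
$$N=M/\epsilon,\qquad n=\lceil\log N\rceil+r+2+\lceil4/(1-s)\rceil,\qquad\eta=1/n .$$
For $a,a',b\in K$ and $\xi=a+a'-b$,
$$D(a,a',b)=\mathrm{err}(\xi,a)-\mathrm{err}(\xi,a'),\qquad\int_{K^3}D^2\le\kappa_0^3\epsilon^2. \tag{A.5}$$
Let $w_0,w_1,w_2,w_3$ be independent and uniform on $K$. We use $a'=\eta w_3$ as a reference anchor.

*Step 1: propagation along a line.* We claim that for every fixed $b_0\in(s+\eta)K$,
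$$\mathbb E\,\mathrm{err}(\eta w_1-b_0,a')^2\le H^2,\qquad H:=Cn^{r+3(d+1)/2}\epsilon N^s. \tag{A.6}$$
Put $L=n-2$, $l_0=\lceil sn\rceil+1$ and $v=b_0/l_0$. Then $l_0\le L$ and $v\in\eta K$. Define
$$\begin{aligned}
\xi_l&=\eta w_1-lv&&(1-r\le l\le L),\\
a_j&=\eta(w_1+w_2)+jv\in K&&(0\le j\le r),\\
u_l&=-\eta w_2-lv\in-K&&(1\le l\le L),
\end{aligned}$$
so that $u_l+a_j=\xi_{l-j}$. Each $\xi_l-a'$ lies in $\Delta$, so we may set $e_l=\mathrm{err}(\xi_l,a')$.

For $l\le0$, the pair $(\xi_l,a')$ lies in $K^2$ and has density at most $n^{2d}$. Thus $\mathbb Ee_l^2\le\kappa_0^2n^{2d}\epsilon^2$ for these $l$.

The $r+1$ vectors $G(a_j)\in\mathbb R^r$ satisfy $\sum_jc_jG(a_j)=0$ for some unit vector $c$. Pairing with $F(u_l)$ gives $\sum_jc_j\,\mathrm{err}(\xi_{l-j},a_j)=0$. Also
$$a'-u_l=\eta(w_2+w_3)+lv\in K .$$
By (A.5) and Cauchy–Schwarz, the residuals of Lemma A.4 satisfy
$$\rho_l^2=\Big(\sum_jc_jD(a_j,a',a'-u_l)\Big)^2\le\sum_jD(a_j,a',a'-u_l)^2 .$$
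Each triple on the right is a translate of $\eta(w_1+w_2,\,w_3,\,w_2+w_3)$, so it has density at most $n^{3d}$. The quantity $\delta^2$ in Lemma A.4 is therefore bounded by a random variable of mean at most $Cn^{3d+1}\epsilon^2$.

Apply that lemma at $l=l_0$ with $B=2M$, so that $B/N=2\epsilon$. Since $l_0/L\le s+4/L$ and $L\ge\log N$, we have $N^{l_0/L}\le\exp(4)N^s$. This proves (A.6).

*Step 2: a neighborhood of the query.* Take $b_0=sz+\eta w_0$ and average (A.6) over $w_0$. The point $\eta w_1-b_0=x+\eta(w_1-w_0)$ has density $\eta^{-d}\operatorname{vol}(K\cap(K+\zeta))$ at $x+\eta\zeta$. If $\zeta=(k_1-k_2)/2$ with $k_1,k_2\in K$, this intersection contains $(K+k_1)/2$. So the density is at least $(2\eta)^{-d}$ on $\Omega=x+\frac\eta2\Delta$, and
$$\int_\Omega\mathbb E_{a'}\,\mathrm{err}(\xi,a')^2\,d\xi\le(2\eta)^dH^2. \tag{A.7}$$

*Step 3: the query itself.* Let $K_0=\frac{1-s}2K\subset\Delta$. By the volumetric covering bound for the norm with unit ball $\Delta$, we can partition $K_0$ into at most $(9n)^d$ Borel cells $Q$ with $Q-Q\subset\frac\eta2\Delta$.

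For $a,a''$ in one cell, the point $\xi=x-a+a''$ lies in $\Omega$. Moreover
$$b:=a''+a'-\xi=a+a'+sz\in K,$$
because $\eta\le(1-s)/2$. By (A.5),
$$E(x-a,a'')^2=\mathrm{err}(\xi,a'')^2\le2\,\mathrm{err}(\xi,a')^2+2D(a'',a',b)^2 .$$
Average over $a'$ and integrate over the disjoint union of the sets $Q\times Q$. Change variables from $a$ to $\xi$ in the first term and from $a$ to $b$ in the second. Both changes preserve volume, so (A.5) and (A.7) give
$$\sum_Q\iint_{Q\times Q}E(x-a,a'')^2\,da\,da''\le2(2\eta)^dH^2+2n^d\kappa_0^3\epsilon^2 .$$
Lemma A.5 on each cell, followed by Cauchy–Schwarz over the cells, yields
$$\Big(\int_{K_0}|\mathrm{err}(x,a)|\,da\Big)^2\le r(9n)^d\big(2(2\eta)^dH^2+2n^d\kappa_0^3\epsilon^2\big)\le CH^2 .$$
Finally, $\operatorname{vol}K_0=((1-s)/2)^d$, $\epsilon N^s=\epsilon^{1-s}M^s$ and $n\le C(1+\log N)$. ∎

*Proof of Theorem 3(b).* With $\ell$ from (A.1), write $t=-\ell(\xi)$. Then $t\le1$ on $K+\Delta$ and $t\le0$ on $K$. For $\lambda>0$, let
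$$\varphi(\xi)=\tfrac M2\,t^{k-1}\exp(\lambda(t-1)).$$
By the binomial theorem, $\varphi(u+a)$ has rank at most $k$. For $0\le t\le1$ we have $|\varphi|\le M/2$. For $t\le0$,
$$|\varphi|\le\tfrac M2(k-1)!\,\lambda^{1-k}\exp(-\lambda).$$
Choose $\lambda$ so that the right side equals $\epsilon$. Then $\lambda\sim\log(M/\epsilon)$ as $\epsilon\to0$.

For $\epsilon\le M/2$, the model $(h+\varphi)(u+a)$ is bounded by $M$ and has $\mathcal R\le\epsilon^2$ and $\mathcal S=0$. Its error at $x$, from every anchor, is
$$\varphi(x)=\frac M2s^{k-1}\Big(\frac{2\epsilon\lambda^{k-1}}{M(k-1)!}\Big)^{1-s}.\qquad∎$$

*Proof of Corollary 3.3.* For a fixed model, let $Z$ be its loss (3.2) minus the loss of the true model:
$$Z=(\hat h-h)(\hat h+h-2Y)+D^2,$$
where $\hat h=\hat h(a'-a,a)$ and $h=h(a')$. Then $\mathbb EZ=\mathcal R+\mathcal S$, $|Z|\le8M^2$ and $\mathbb EZ^2\le32M^2\,\mathbb EZ$. By Bernstein's inequality, the empirical mean of $Z$ is nonpositive with probability at most $\exp(-cn\,\mathbb EZ/M^2)$. The minimizer has nonpositive empirical mean, so a union bound over $\mathcal F$ gives the bound on $\mathcal R+\mathcal S$. Now apply Theorem 3(a) with $p=q$.

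For the converse, take $h_0=0$ and $h_1=\frac M2n^{-(1+\ell)/2}$, with labels in $\{\pm M\}$. Both targets have rank at most one and are bounded by $M/2$ on $K+\Delta$. On $K$ we have $h_1\le M/(2\sqrt n)$. The Kullback–Leibler divergence per label is at most the $\chi^2$ divergence, which is $(h_1/M)^2\le1/(4n)$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. Since $h_1(x)-h_0(x)=\frac M2n^{-(1-s)/2}$, every estimator errs by at least half this amount, with probability at least $1/4$, under one of the two laws. ∎

### A.5 Further remarks

- The constants in Proposition 3.2, Theorem 1 and Theorem 3(a) are uniform over $x\in K+s\Delta$. Using this common $s$ in the algorithms, the bounds hold for every test distribution on that set, with no density assumption.
- The proof of Theorem 1 uses only Definition 3.1. It applies to any training distribution on an abelian group that admits a chain.
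- The proof of (A.4) also covers $k=0$. It then bounds the risk at every anchor of the chain by a multiple of the training risk, in agreement with Netanyahu et al. (2023).
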